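\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Rates for Bilevel Optimization via\\ Multiple Without-Replacement Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without-replacement methods for bilevel optimization use one shuffled order per dataset, whereas the optimal finite-sum methods draw their examples independently. We study the range in between, where an algorithm may keep $K$ orders of each dataset. Let $N\le\epsilon^{-2}$ be the size of the larger dataset. For every fixed $K$, we prove that the number of example reads needed to find an $\epsilon$-stationary point is $N^{\theta_K}\epsilon^{-2}$ up to logarithmic factors, where $\theta_K=1/(2-2^{-K})$. Each additional order therefore improves the exponent: $2/3,\,4/7,\,8/15,\dots$ The upper bound is attained by a single-loop method in which each reshuffled order supplies the examples that the earlier orders have used up. The lower bound covers all randomized algorithms and all adaptive ordering rules, and it holds for the outer and the inner dataset separately. With $\lceil\log_2\log_2N\rceil$ orders, our method attains the optimal rate $O(N+\sqrt N\epsilon^{-2})$ of unrestricted sampling. No smaller constant multiple of $\log_2\log_2N$ orders suffices.
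\end{abstract}

\section{Introduction}
Hyper-parameter tuning and data reweighting both judge a decision $x$ by the model $y_x$ that is trained under it. With an outer dataset $\mathcal D_u=\{\xi_i\}_{i\in[m]}$ and an inner dataset $\mathcal D_l=\{\zeta_j\}_{j\in[n]}$, such tasks take the bilevel form
\begin{align}\label{eq:bi}
\min_{x\in\R^p}\ h(x)\coloneqq\frac1m\sum_{i=1}^m f(x,y_x;\xi_i),\qquad y_x=\arg\min_{y\in\R^d}\ \frac1n\sum_{j=1}^n g(x,y;\zeta_j).
\end{align}
We write $f$ and $g$ for the two averages. The gradient of $h$ involves two derivatives of $f$ and three of $g$, and stochastic methods traditionally estimate them from independent samples~\cite{gw,ji}.

Li and Huang~\cite{lh} showed that independence is not needed for convergence. Their algorithm WiOR-BO takes all derivatives from one without-replacement order per dataset. The proof in their appendix also allows five separate orders, two of $\mathcal D_u$ and three of $\mathcal D_l$, and it gives the same rate in that case. For their algorithm and analysis, the extra orders bring nothing. This suggests a question about all algorithms: \textit{How does the complexity of bilevel optimization depend on the number of example orders, and how many orders are needed to replace independent sampling?}

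\begin{table}[t]
\centering
\caption{\textbf{Reads needed to find an $\epsilon$-stationary point}, for $N=\max(m,n)\le\epsilon^{-2}$. The exponent $q\in[0,1]$ comes from an assumed bound on the average gradient error of the order. Results marked $\dagger$ are for single-level problems. In the rows with $\theta_K=1/(2-2^{-K})$, the number $K$ is fixed.}
\label{tab:1}
\medskip
\begin{tabular}{c|c|c}
\toprule
\textbf{Access to each dataset}&\textbf{Algorithm or bound}&\textbf{Reads}\\\midrule
Unrestricted&SABA~\cite{soba}&$O(N^{2/3}\epsilon^{-2})$\\
&SRBA~\cite{srba}, SPABA~\cite{spaba}&$O(N^{1/2}\epsilon^{-2})$\\
&Lower bound$^\dagger$~\cite{peng}&$\Omega(N^{1/2}\epsilon^{-2})$\\\midrule
One order&WiOR-BO~\cite{lh}&$O(N^{q}\epsilon^{-3})$\\
&Shuffled variance reduction$^\dagger$~\cite{mal}&$O(N\epsilon^{-2})$\\\midrule
$K$ orders&\textbf{MO-BO (Ours)}&$O(N^{\theta_K}\epsilon^{-2})$\\
&\textbf{Lower bound (Ours)}&$\tilde\Omega(N^{\theta_K}\epsilon^{-2})$\\\midrule
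$\lceil\log_2\log_2N\rceil$ orders&\textbf{MO-BO (Ours)}&$O(N^{1/2}\epsilon^{-2})$\\\bottomrule
\end{tabular}
\end{table}

The number of orders matters for the following reason. Once an order has delivered an example, the iterates depend on that example, but the order cannot deliver it again before the next epoch. Gradient estimates are then biased by the missing examples. A second order can sample those examples. Since they are few, it can advance slowly, and very few examples are missing from both orders. The missing fraction is roughly squared by each new order. We turn this into an algorithm and prove that no algorithm makes substantially better use of $K$ orders (Table~\ref{tab:1}).

Our \textbf{contributions} are the following.
\begin{enumerate}
\item We give \textbf{MO-BO}, which uses $K_u$ reshuffled orders of $\mathcal D_u$ and $K_l$ of $\mathcal D_l$. It finds an $\epsilon$-stationary point with $O(m+n+(m^{\theta_{K_u}}+n^{\theta_{K_l}})\epsilon^{-2})$ reads. The hidden constant does not depend on the number of orders or on the dimension.
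\item For fixed $K_u,K_l$ and $m,n\le\epsilon^{-2}$, we prove that both terms are necessary up to logarithmic factors, for every algorithm and every ordering rule. For the five orders of~\cite{lh}, the optimal cost is thus $\tilde\Theta((m^{4/7}+n^{8/15})\epsilon^{-2})$.
\item We deduce that $(1+o(1))\log_2\log_2N$ orders are necessary and sufficient to match independent sampling.
\end{enumerate}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $\theta_K=2^K/(2^{K+1}-1)$. Norms are Euclidean for vectors and tensors, and operator norms for linear maps. The entrywise positive part of $v$ is $v_+$. Only $\tilde\Omega$ and $\tilde\Theta$ hide logarithmic factors.

\section{Related Works}
\textbf{Bilevel Optimization.} Finite-time guarantees for a strongly convex inner problem were given in~\cite{gw,ji}. SOBA and SABA~\cite{soba} update the outer variable, the inner variable and the solution of a linear system together, along directions that are linear in the data. We use the same directions. Recursive gradient estimators~\cite{sarah,spider} lead to the rate $O(N+\sqrt N\epsilon^{-2})$~\cite{srba,spaba}, which has recently been reached, up to logarithms, with gradients alone~\cite{sicbo}. Peng, Tang and Jia~\cite{peng} proved that this rate is optimal for sums of smooth functions. All of these fast methods sample with replacement.

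\textbf{Example Orders.} Random reshuffling for non-convex sums is analyzed in~\cite{mish}, herding orders in~\cite{grab}, and the bilevel case in~\cite{lh}. The best non-convex guarantee we know of in the literature for variance reduction under shuffling is $O(N\epsilon^{-2})$~\cite{mal}, which is the cost of gradient descent. The lower bounds of~\cite{safran,cha}, like all those in the survey~\cite{survey}, concern specific update rules. We are not aware of earlier work that treats the number of orders as a resource. Exponents of the form $1/(2-2^{-K})$ and a $\log\log$ threshold also occur in batched bandits~\cite{gao}, where the limited resource is adaptivity.

\textbf{Lower-Bound Techniques.} We use chains of hidden directions with smooth gates, as in~\cite{carmon,arj}, and we spread a direction weakly over all examples, as in~\cite{peng}. The fact that an accurate estimate reveals which samples produced it underlies fingerprinting arguments~\cite{buv,hu}. Objectives that make the iterate record the training set were built for gradient methods in~\cite{ssk}. Our construction must force such a record on an arbitrary algorithm, with smooth losses, and it must stay hard after examples have been read again.

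\section{Multiple Without-Replacement Orders in Bilevel Optimization}\label{sec:alg}
An \emph{order} of a dataset is a concatenation of permutations of it, called \emph{epochs}. A \emph{read} takes the next example of an order selected by the algorithm. The algorithm sees the index of the example and names at most $Q$ points $(x,y)$. It then receives the value and all existing derivatives of that example's loss at these points. Orders may advance at different speeds, and an example that is skipped still counts as a read. (If epochs could be abandoned for free, one order would simulate independent sampling.) A \emph{reshuffled} order has independent uniformly random epochs. Our algorithm uses independent reshuffled orders and $Q=2$.

Let $u_x=\nabla_{y^2}g(x,y_x)^{-1}\nabla_yf(x,y_x)$, so that $\nabla h(x)=\nabla_xf(x,y_x)-\nabla_{xy}g(x,y_x)u_x$. For a state $z=(x,y,u)$, define
\begin{align*}
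V^f(z;\xi)&=\big(\nabla_xf(x,y;\xi),\ 0,\ -\nabla_yf(x,y;\xi)\big),\\
V^g(z;\zeta)&=\big(-\nabla_{xy}g(x,y;\zeta)u,\ \nabla_yg(x,y;\zeta),\ \nabla_{y^2}g(x,y;\zeta)u\big).
\end{align*}
Let $V=(V_x,V_y,V_u)$ be the sum of their averages over the two datasets. Each average can be estimated on its own. We therefore describe the estimator for one dataset of size $N$, with fields $V_1,\dots,V_N$ and $K$ orders.

Let $U_k$ be the set of examples that order $k$ has delivered in its current epoch. It becomes empty when the epoch ends. Put $S_0=[N]$ and $S_k=U_1\cap\dots\cap U_k$. The sets $S_{k-1}\setminus U_k$ are disjoint, and order $k$ can still deliver every member of the $k$-th one. So we let order $k$ estimate the contribution of that set, in the manner of screening in multiple-frame surveys~\cite{hartley}. If $\mathcal B_k$ denotes the next $b_k$ examples of order $k$, the recursive update is
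\begin{align}\label{eq:est}
\hat V_t=\hat V_{t-1}+\sum_{k=1}^{K'}\frac{N-|U_k|}{Nb_k}\sum_{i\in\mathcal B_k\cap S_{k-1}}\big(V_i(z_t)-V_i(z_{t-1})\big),
\end{align}
where $U_k$ and $S_{k-1}$ are taken at the start of step $t$. The estimate is recomputed exactly every $I$ steps. The parameters are
\begin{align}\label{eq:par}
I=\max\Big\{1,\Big\lfloor\frac{N^{1-\theta_K}}6\Big\rfloor\Big\},\qquad \omega_k=4^{-k}\Big(\frac{32I^2}N\Big)^{2^k-1},\qquad b_k=\lceil2^kI\omega_{k-1}\rceil,
\end{align}
and $K'$ is the least $k\ge0$ with $\omega_k\le1/I$. We will see that $K'\le K$. Storing the sets $U_k$ takes $KN$ bits.

Algorithm~\ref{alg:main} combines this estimator with normalized steps, as in~\cite{spider}. There, $\mathcal P_\iota$ projects $u$ onto the ball of radius $\iota$, and $0/\|0\|=0$.

\begin{algorithm}[t]
\caption{Multi-Order Bilevel Optimization (MO-BO)}\label{alg:main}
\begin{algorithmic}[1]
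\STATE \textbf{Input:} $z_0=(x_0,y_0,0)$, step length $\eta$, ratio $\beta$, radius $\iota$, number of steps $T$.
\FOR{$t=0$ \textbf{to} $T-1$}
\FOR{each of the two datasets, with its own parameters~\eqref{eq:par}}
\IF{$I$ divides $t$}
\STATE For each $k$ such that $2^{k-1}I$ divides $t$ and $U_k\ne\emptyset$, skip to the end of the epoch of order $k$.
\STATE Read one epoch of order $1$ and set $\hat V_t=\frac1N\sum_iV_i(z_t)$.
\ELSE
\STATE Read $\mathcal B_1,\dots,\mathcal B_{K'}$ and compute $\hat V_t$ by Eq.~\eqref{eq:est}.
\ENDIF
\ENDFOR
\STATE Set $(v_x,v_y,v_u)=(\hat V^f_t+\hat V^g_t)/\|\hat V^f_t+\hat V^g_t\|$ and $z_{t+1}=\mathcal P_\iota\big(z_t-\eta(\beta v_x,v_y,v_u)\big)$.
\ENDFOR
\STATE \textbf{Output:} $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{MiniMax and Compositional Optimization}\label{sec:special}
The same method handles two related problems. For $\min_x\max_y\frac1m\sum_if(x,y;\xi_i)$, with smooth components that are strongly concave in $y$, we drop $u$ and use the field $(\nabla_xf,-\nabla_yf)$. For $\min_x\frac1m\sum_if(\frac1n\sum_jr(x;\zeta_j);\xi_i)$, with Lipschitz and smooth components, we use $V^f=(0,0,-\nabla f(y;\xi))$ and $V^g=(\nabla r(x;\zeta)^\top u,\ y-r(x;\zeta),\ u)$. The upper bound below holds in both cases (Corollary~\ref{cor:special}).

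\section{Theoretical Analysis}
We work in the non-convex-strongly-convex setting of~\cite{lh}.

\begin{assumption}\label{as:f}
Every $f(\cdot,\cdot;\xi)$ is $L$-smooth and satisfies $\|\nabla_yf\|\le C_f$. The initial point satisfies $h(x_0)-\inf h+\|y_0-y_{x_0}\|^2+\|u_{x_0}\|^2\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:g}
Every $g(\cdot,\cdot;\zeta)$ is $L$-smooth and is $\mu$-strongly convex in $y$. Its derivatives $\nabla_{xy}g$ and $\nabla_{y^2}g$ are $L_{xy}$- and $L_{y^2}$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:A}
At every point, the single-example values of $\nabla f$, $\nabla g$ and $\nabla^2g$ are within distance $A$ of their averages.
\end{assumption}

The algorithm does not need Assumption~\ref{as:A}. We list it because it is made in~\cite{lh}, and our lower bound holds even when it is imposed.

\medskip
\textbf{Upper Bound.} The guarantee for Algorithm~\ref{alg:main} is as follows.

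\begin{theorem}\label{thm:up}
Let Assumptions~\ref{as:f} and~\ref{as:g} hold, and let $\iota=C_f/\mu$. There are constants $\beta$ and $C_1$, depending only on $L,\mu,C_f,L_{xy},L_{y^2}$, such that for all $K_u,K_l\ge1$, $\eta>0$ and $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\E\|\nabla h(\hat x)\|\le C_1\Big(\frac{\Delta}{\eta T}+\eta\Big)
\]
and makes at most $3(m+n)+36\,T\,(m^{\theta_{K_u}}+n^{\theta_{K_l}})$ reads.
\end{theorem}

The choice $\eta=\epsilon/(2C_1)$ and $T=\lceil4C_1^2\Delta\epsilon^{-2}\rceil$ gives $\E\|\nabla h(\hat x)\|\le\epsilon$, at the cost stated in the introduction.

\medskip
\textbf{Lower Bound.} We now allow any randomized algorithm with unlimited memory. It may also choose the next example of each order, among those left in the epoch, on the basis of everything it has seen. This includes reshuffling, shuffle-once, herding from observed gradients, and arbitrary dependence between the orders.

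\begin{theorem}\label{thm:low}
There are absolute constants $C_0,L,\mu,C_f,L_{xy},L_{y^2},A,\Delta$ with the following property. Suppose that one of the two datasets has size $N\le\epsilon^{-2}$ and is read through $K$ orders, with $Q\ge2$ points per read. Put $\mathcal L=(C_0\log(Q/\epsilon))^{4K+5}$ and assume $N^{\theta_K-1/2}\ge\mathcal L$. For every algorithm that makes fewer than
\[
N^{\theta_K}\epsilon^{-2}/\mathcal L^2
\]
reads in total, there is an instance satisfying Assumptions~\ref{as:f}--\ref{as:A} on which its output has $\|\nabla h(\hat x)\|>2\epsilon$ with probability at least $3/4$.
\end{theorem}

Here is the idea, with $s=N^{1-\theta_K}$. The instance has about $\epsilon^{-2}/s$ stages. Passing a stage requires reading some example $K+1$ times, so some order must finish an epoch during every stage.

A stage begins with a direction hidden under noise of size $s$. Any good estimate of this direction carries traces of about $s^2$ examples that were used to form it. Only the traced examples provide the second direction, and they do so on their second read. They need weight $N/s^2$ to produce a population gradient of constant size, which leaves room for relative noise $s^3/N$ within a smoothness budget of $s$. An estimate of the second direction in turn traces examples that were read twice, and so on. The weights follow $W_r=W_{r-1}^2N/s^2$, and $W_K=s$ exhausts the budget. Up to constants, this is the recursion for $1/\omega_k$ in Eq.~\eqref{eq:par}.

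Two difficulties arise. First, the traces are too faint for a smooth function to test. We amplify them with a chain of logarithmically many nonnegative eigenvector problems (Lemma~\ref{lem:amp}). Second, when $K\ge2$, the gradient of a test discloses the test, and the natural test discloses the hidden direction. We therefore give each example several noisy copies of the direction and test their differences. One more read then discloses only one more copy of each direction (Lemma~\ref{lem:hide}).

\medskip
\textbf{The Number of Orders.} The two theorems answer our question.

\begin{corollary}\label{cor:main}
Let $Q=2$ and $N=\max(m,n)\ge4$, and fix the problem constants as in Theorem~\ref{thm:low}.
\begin{itemize}
\item[a)] For fixed $K_u,K_l$ and $N\le\epsilon^{-2}$, the optimal number of reads for achieving $\E\|\nabla h(\hat x)\|\le\epsilon$ is $\tilde\Theta\big((m^{\theta_{K_u}}+n^{\theta_{K_l}})\epsilon^{-2}\big)$.
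\item[b)] With $\lceil\log_2\log_2N\rceil$ orders per dataset, $O(N+\sqrt N\epsilon^{-2})$ reads suffice.
\item[c)] Fix $c\in(0,1)$ and let $N^{-O(1)}\le\epsilon\le N^{-1/2}$, with $N$ large. With at most $(1-c)\log_2\log_2N$ orders per dataset, $2^{\Omega(\log^cN)}\sqrt N\epsilon^{-2}$ reads are necessary.
\end{itemize}
\end{corollary}

The rate in b) cannot be improved by any sampling scheme. Indeed, randomized algorithms with unrestricted access need $\Omega(N+\sqrt NL\Delta\epsilon^{-2})$ component gradients for sums of $L$-smooth functions, when $N$ is large and $\epsilon^2/(L\Delta)$ is small~\cite[Theorem~3.1]{peng}.

At $N=\epsilon^{-2}$, part a) gives $\tilde\Omega(\epsilon^{-2-2\theta_K})$ reads, which exceeds $\epsilon^{-3}$ for every fixed $K$. So the case $q=0$ of Table~\ref{tab:1} cannot be realized uniformly in the dimension once the reads used to build the order are counted. This does not conflict with the theorems of~\cite{lh}, which take the quality of the order as an assumption.

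\section{Conclusion}
We determined, up to logarithmic factors, how the complexity of finite-sum bilevel optimization depends on the number of without-replacement orders. Each new order gives a polynomial gain, and about $\log_2\log_2N$ orders recover the rate of independent sampling. Our hard instances have dimension exponential in a power of $Q/\epsilon$, so better rates may be possible in low dimension. Our algorithm relies on fresh permutations in each epoch. We have not treated conditional bilevel problems.

\begin{thebibliography}{99}\small
\bibitem{arj} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199:165--214, 2023.
\bibitem{buv} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
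\bibitem{cha} J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. \emph{ICML}, 2023.
\bibitem{spaba} T. Chu, D. Xu, W. Yao, and J. Zhang. SPABA: A single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. \emph{ICML}, 2024.
\bibitem{soba} M. Dagr\'eou, P. Ablin, S. Vaiter, and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. \emph{NeurIPS}, 2022.
\bibitem{srba} M. Dagr\'eou, T. Moreau, S. Vaiter, and P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. \emph{AISTATS}, 2024.
\bibitem{survey} K. Emmanouilidis. Random reshuffling: General analysis and improved rates. arXiv:2612.42798.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
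\bibitem{gao} Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem{gw} S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.
\bibitem{hu} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
\bibitem{hartley} H. O. Hartley. Multiple frame surveys. \emph{Proc. Social Statistics Section, American Statistical Association}, 1962.
\bibitem{ji} K. Ji, J. Yang, and Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. \emph{ICML}, 2021.
\bibitem{lh} J. Li and H. Huang. Provably faster algorithms for bilevel optimization via without-replacement sampling. \emph{NeurIPS}, 2024. arXiv:2411.05868.
\bibitem{grab} Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. \emph{NeurIPS}, 2022.
\bibitem{mal} G. Malinovsky, A. Sailanbayev, and P. Richt\'arik. Random reshuffling with variance reduction: New analysis and better rates. \emph{UAI}, 2023.
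\bibitem{mish} K. Mishchenko, A. Khaled, and P. Richt\'arik. Random reshuffling: Simple analysis with vast improvements. \emph{NeurIPS}, 2020.
\bibitem{sarah} L. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
\bibitem{safran} I. Safran and O. Shamir. How good is SGD with random shuffling? \emph{COLT}, 2020.
\bibitem{ssk} M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. \emph{ALT}, 2025.
\bibitem{sicbo} Q. Zhou and S. Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538.
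\end{thebibliography}

\appendix
\section{Proof for Theorems}

\subsection{Proof for the Upper Bound}
In this subsection, $c$, $C$ and $O(\cdot)$ depend only on $L,\mu,C_f,L_{xy},L_{y^2}$. We use the assumptions only through the following standard facts.

\begin{proposition}\label{prop:std}
There is a constant $\ell\ge\max(1,\mu)$ such that:
\begin{itemize}
\item[a)] $y_x$, $u_x$ and $\nabla h(x)$ are $\ell$-Lipschitz in $x$, and $\|u_x\|\le\iota$.
\item[b)] $V^f(\cdot;\xi)$, $V^g(\cdot;\zeta)$ and $V$ are $\ell$-Lipschitz on $\{\|u\|\le\iota\}$.
\item[c)] $V(x,y_x,u_x)=(\nabla h(x),0,0)$. The component $V_y$ does not depend on $u$ and is $\mu$-strongly monotone in $y$. The component $V_u$ is $\mu$-strongly monotone in $u$.
\end{itemize}
\end{proposition}
\begin{proof}
Strong convexity gives c), makes $y_x$ Lipschitz with constant $L/\mu$, and makes $(\nabla_{y^2}g)^{-1}$ Lipschitz with norm at most $1/\mu$. The other maps are sums of Lipschitz maps and of products of bounded Lipschitz maps. See also~\cite{gw}.
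\end{proof}

\begin{lemma}\label{lem:est}
Suppose that each $z_t$ is determined by the reads before step $t$ and that $\|V_i(z_t)-V_i(z_{t-1})\|\le\ell\eta$ for all $i$ and $t$. Then the estimator is well defined, it satisfies $\E\|\hat V_t-\frac1N\sum_iV_i(z_t)\|\le2\ell\eta$, and $T$ steps take at most $3N+36TN^{\theta_K}$ reads.
\end{lemma}
\begin{proof}
Let $s=N^{1-\theta_K}$. Then $s^2\le N$, $(s^2/N)^{2^K-1}=1/s$ and $I\ge s/12$. If $I=1$, every estimate is exact and the cost is $NT\le12TN^{\theta_K}$.

Now let $I\ge2$ and $\delta=32I^2/N\le s^2/N$. Then $\omega_K\le1/s\le1/I$, so $K'\le K$. For $1\le k\le K'$ we have $I\omega_{k-1}>1$, hence $b_k\le2^{k+1}I\omega_{k-1}$. Since $\omega_k/\omega_{k-1}=\delta^{2^{k-1}}/4=2\cdot4^kI^2\omega_{k-1}/N$, at the start of every step
\begin{align}\label{eq:used}
|U_k|\le2^{k-1}Ib_k\le N\omega_k/\omega_{k-1}\le N/4.
\end{align}
In particular, no batch crosses the end of an epoch.

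\emph{Cost.} Order $1$ takes at most $2N$ reads per period of $I$ steps. For $k\ge2$, order $k$ takes $N$ reads per complete stretch of $2^{k-1}$ periods. By Eq.~\eqref{eq:used}, it takes at most $2^{1-k}N$ reads per period in an incomplete stretch. The total is at most $3N\lceil T/I\rceil\le3N+36TN^{\theta_K}$.

\emph{Error.} The schedule of reads is deterministic. At a given step, the sets $U_k$ are therefore independent uniform subsets of fixed sizes, and
\[
\E|S_k|/N=\prod_{l\le k}|U_l|/N\le\omega_k.
\]
Condition on the past and let $D_i=V_i(z_t)-V_i(z_{t-1})$. The batches are independent, and $\mathcal B_k$ is a uniform subset of $[N]\setminus U_k$ of size $b_k$. So the $k$-th term of Eq.~\eqref{eq:est} has mean $\frac1N\sum_{i\in S_{k-1}\setminus S_k}D_i$. Its variance is at most the variance under sampling with replacement, which is at most $(\ell\eta)^2|S_{k-1}|/(Nb_k)$.

Each step thus adds to the error a martingale difference and the bias $-\frac1N\sum_{i\in S_{K'}}D_i$. Fewer than $I$ steps have passed since the last exact evaluation, so the expected norm of the error is at most
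\[
\ell\eta\Big(I\sum_{k\le K'}\frac{\omega_{k-1}}{b_k}\Big)^{1/2}+\ell\eta I\omega_{K'}\le2\ell\eta.\qedhere
\]
\end{proof}

Set $\phi=\ell^2/\mu^2$ and $\beta=\mu/(16\ell^2\phi^2)\le1$. We use a potential of the same form as in~\cite{soba,lh}:
\[
\mathcal G(z)=h(x)-\inf h+\tfrac\phi2\|y-y_x\|^2+\tfrac12\|u-u_x\|^2.
\]

\begin{lemma}\label{lem:desc}
Let $\mathcal E_t=\|\hat V_t^f+\hat V_t^g-V(z_t)\|$. Then $\mathcal G(z_{t+1})\le\mathcal G(z_t)-c\eta\|\nabla h(x_t)\|+C\eta\mathcal E_t+C\eta^2$.
\end{lemma}
\begin{proof}
Drop the index $t$. Put $a=\|y-y_x\|$, $b=\|u-u_x\|$ and $r^2=\|V_x\|^2+a^2+b^2$. Proposition~\ref{prop:std} gives
\[
\|V_x-\nabla h(x)\|\le\ell(a+b),\qquad\ip{V_y}{y-y_x}\ge\mu a^2,\qquad\ip{V_u}{u-u_x}\ge\mu b^2-\ell ab,
\]
and also $\|V\|+\|\nabla h(x)\|=O(r)$. Define
\[
\Psi(v)=-\beta\ip{\nabla h(x)}{v_x}-\phi\ip{y-y_x}{v_y}-\ip{u-u_x}{v_u}+\beta\ell(\phi a+b)\|v_x\|.
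\]
This function is positively homogeneous and $O(r)$-Lipschitz. The projection does not increase the distance to $u_{x_{t+1}}$. Expanding the squares and using Proposition~\ref{prop:std}~a), we get $\mathcal G(z_{t+1})\le\mathcal G(z_t)+\eta\Psi(v)+O(\eta^2)$ for the direction $v$ of the algorithm. Moreover,
\[
\Psi(V)\le-\beta\|V_x\|^2+2\beta\ell\phi(a+b)\|V_x\|-\phi\mu a^2-\mu b^2+\ell ab\le-\tfrac\beta2r^2,
\]
because $\ell ab\le\frac\mu2(\phi a^2+b^2)$ and $2\beta\ell\phi(a+b)\|V_x\|\le\frac\beta2\|V_x\|^2+\frac\mu4(a^2+b^2)$.

Let $\hat V=\hat V^f+\hat V^g$ and let $c'$ be a small constant. If $\mathcal E<c'r$, then $\Psi(\hat V)\le-\beta r^2/4$ and $\|\hat V\|=O(r)$, so $\Psi(v)\le-cr$. Otherwise $r=O(\mathcal E)$, and $\Psi(v)=O(r)\le-cr+C\mathcal E$. Since $\|\nabla h(x)\|=O(r)$, the claim follows in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Each step has length at most $\eta$ and keeps $\|u\|\le\iota$. Lemma~\ref{lem:est}, applied to both datasets, gives the number of reads and $\E\mathcal E_t\le4\ell\eta$. Sum Lemma~\ref{lem:desc} over $t$ and use $\mathcal G\ge0$ and $\mathcal G(z_0)\le\phi\Delta$.
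\end{proof}

\begin{corollary}\label{cor:special}
Theorem~\ref{thm:up} holds for the two problems of Section~\ref{sec:special}, with constants that depend on their Lipschitz, smoothness and concavity parameters.
\end{corollary}
\begin{proof}
It suffices to check Proposition~\ref{prop:std}. In the minimax case, $y_x$ is the maximizer, which is Lipschitz by strong concavity, and $\nabla h(x)=\nabla_xf(x,y_x)$. In the compositional case, take $y_x=r(x)$, $u_x=\nabla f(r(x))$ and $\mu=1$, and let $\iota$ be the Lipschitz constant of $f$.
\end{proof}

\subsection{Proof for the Lower Bound}
Notation in this subsection is local. All constants in $O(\cdot)$ are absolute. We fix a small absolute constant $c_0>0$. We write $o(1)$ for a quantity whose norm is bounded by a function of $c_0$ alone that tends to $0$ with $c_0$.

\medskip
\textbf{Parameters.} The number of stages $T\le\epsilon^{-2}$ is chosen at the end. Set
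\begin{gather*}
D=\lceil(Q/\epsilon)^{40}\rceil,\quad J=\lceil\log_2(D/c_0)\rceil,\quad\sigma=c_0/J,\quad\lambda_r=\sigma^{4r-3},\quad\epsilon_0=\sigma^{4K+2},\\
s=N^{1-\theta_K},\quad W_r=(N/s^2)^{2^r-1},\quad s_r=s/W_{r-1},\quad\vartheta=\frac1{4NK^2},\quad\varsigma=\frac1{NT}.
\end{gather*}
Then $1=W_0\le\dots\le W_K=s$. For $r\in[K]$ we have $1\le s_r\le\sqrt N$ and $W_rs_r^2=N$.

Choose $C_0$ so that $C_0\log(Q/\epsilon)\ge1/\sigma$. The hypothesis of the theorem gives $\sqrt N/s=N^{1/(2^{K+2}-2)}\ge\sigma^{-4K-5}\ge2$. Hence $K\le\log_2N\le J\le1/\sigma$. Using also $s\ge N^{1/3}$, we obtain
\begin{align}\label{eq:side}
K^2s/\sqrt N\le\sigma\epsilon_0,\qquad1/\epsilon_0\le s.
\end{align}

\textbf{Hidden vectors.} Let $E=\{(a,-a):a\in\R^D\}\subset\R^{2D}$. Every unit vector $e\in E$ has $\|e_+\|=1/\sqrt2$.

For each stage $t\in[T]$ and each link $r\in[K]$, independently, draw a uniformly random orthonormal family $(o_\alpha)$ in $E$. It is indexed by $\alpha=(i,k)\in[N]\times\{r,\dots,K\}$, and we call its size $n_r$. Omitting the superscript $(t,r)$, define
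\[
e=\frac1{\sqrt{n_r}}\sum_\alpha o_\alpha,\qquad o'_\alpha=o_\alpha-\frac e{\sqrt{n_r}},\qquad w_\alpha=e+s_ro'_\alpha,\qquad d_\alpha=o'_\alpha+\frac{s_r}{n_r}e.
\]
The vector $w_{i,k}$ is the noisy copy of $e$ that example $i$ may disclose on its $k$-th read. The $o'_\alpha$ are the projections of the $o_\alpha$ onto $e^\perp$, and they sum to zero. Therefore
\begin{align}\label{eq:dual}
\ip{d_\alpha}{w_{\alpha'}}=0\ \ (\alpha\ne\alpha'),\qquad\sum_\alpha d_\alpha=s_re,\qquad\sum_\alpha\ip{d_\alpha}v^2\le\|v\|^2.
\end{align}
The \emph{test vectors} are $a_{i,k}=d_{i,k}-d_{i,k+1}$, with $d_{i,K+1}=0$. They have norm at most $2$, and
\begin{align}\label{eq:test}
a_{i,k}=(w_{i,k}-w_{i,k+1})/s_r\qquad(k<K).
\end{align}
Each stage also has a \emph{key} $e^{t,K+1}$, which is an independent uniform unit vector in $E$. We put $w^{t,K+1}_{i,K+1}=e^{t,K+1}$ for all $i$.

The coordinates of $(\R^{2D})^{\otimes2^J}$ are indexed by tuples $\tau\in[2D]^{2^J}$. Let $\hat v_\tau\in\R^{2D}$ be the unit vector whose entries are the square roots of the relative frequencies of the symbols in $\tau$. Define
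\[
\mathcal A^{t,r}_{i,k}=\{\tau:|\ip{a^{t,r}_{i,k}}{\hat v_\tau}|>\vartheta\},\qquad A^{t,r}_\tau=\frac{W_r}N\,\#\{(i,k):\tau\in\mathcal A^{t,r}_{i,k}\}.
\]

\begin{lemma}\label{lem:finger}
If $\ip{e^{t,r}}{\hat v_\tau}\ge1/2$, then $A^{t,r}_\tau\ge1/(16K)$.
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the set of $i$ such that $\tau\in\mathcal A_{i,k}$ for some $k$. For $i\notin\mathcal S$, telescoping gives $|\ip{d_{i,k}}{\hat v_\tau}|\le K\vartheta$ for all $k$. By Eq.~\eqref{eq:dual} and Cauchy--Schwarz,
\[
s_r/2\le\sum_\alpha\ip{d_\alpha}{\hat v_\tau}\le NK^2\vartheta+\sqrt{K|\mathcal S|}\le s_r/4+\sqrt{K|\mathcal S|}.
\]
So $|\mathcal S|\ge s_r^2/(16K)$, and the claim follows from $W_rs_r^2=N$.
\end{proof}

\textbf{The amplifier.} In any coordinate space, let $\mathcal K_+$ be the set of nonnegative vectors of norm at most $1$. If $g$ lies in the normal cone of $\mathcal K_+$ at $\psi$, then $\psi$ maximizes $\ip g\cdot$ over $\mathcal K_+$. Hence
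\begin{align}\label{eq:kkt}
g_+=\kappa\psi\ \text{ with }\kappa=\|g_+\|,\qquad\text{and }\|\psi\|=1\text{ if }\kappa>0.
\end{align}
Let $M_j(v)$ be the operator on $(\R^{2D})^{\otimes2^j}$ that applies $vv^\top$ to one tensor factor, averaged over the $2^j$ factors. For $\psi_j\in(\R^{2D})^{\otimes2^j}$, $0\le j\le J$, put
\[
P(\psi_0,\dots,\psi_J)=\sum_{j=1}^J\Big(\tfrac12\ip{\psi_j}{M_j(\psi_0)\psi_j}+\sigma\ip{\psi_j}{\psi_{j-1}\otimes\psi_{j-1}}\Big).
\]
The next lemma shows that at an approximate constrained stationary point, $\psi_J$ concentrates on tuples that describe $\psi_0$.

\begin{lemma}\label{lem:amp}
Let $\psi_0,\dots,\psi_J\in\mathcal K_+$ with $\|\psi_0\|=1$. Suppose that for every $j\ge1$, the vector $\nabla_{\psi_j}P$ is within $O(\sigma^2)$ of the normal cone at $\psi_j$. Then $\|\psi_J\|=1$ and $\sum_\tau\psi_J(\tau)^2\|\hat v_\tau-\psi_0\|^2=O(c_0)$.
\end{lemma}
\begin{proof}
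The matrix $M_j=M_j(\psi_0)$ is symmetric, entrywise nonnegative, and of norm at most $1$. Let $m_j=\ip{\psi_j}{M_j\psi_j}$, so $m_0=1$. We show by induction that $\|\psi_j\|=1$ and $m_j\ge m_{j-1}-O(\sigma)$.

Let $\Phi=\psi_{j-1}\otimes\psi_{j-1}$. It is a unit vector with $\ip\Phi{M_j\Phi}=m_{j-1}$. We have $\nabla_{\psi_j}P=M_j\psi_j+\sigma\Phi+\sigma\Phi'$, where $\Phi'\ge0$ comes from the next summand of $P$ and $\|\Phi'\|\le2$. This gradient is nonnegative, so Eq.~\eqref{eq:kkt} gives
\begin{align}\label{eq:eig}
\kappa\psi_j=M_j\psi_j+\sigma\Phi+\sigma\Phi'+\delta,\qquad\|\delta\|=O(\sigma^2).
\end{align}
Put $\varphi=\kappa\psi_j+|\delta|$, so that $\varphi\ge M_j\psi_j+\sigma\Phi$ entrywise. Let $\nu=\Phi^2/\varphi$ entrywise on the support of $\Phi$, and $\nu=0$ elsewhere. Then $\ip\nu\varphi=1$ and $0\le\nu\le\Phi/\sigma$. The discrete Picone inequality, which is AM--GM applied to each pair of indices, gives
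\[
\ip\nu{M_j\varphi}\ge\sum_{a,b\in\operatorname{supp}\Phi}(M_j)_{ab}\,\frac12\Big(\Phi_a^2\frac{\varphi_b}{\varphi_a}+\Phi_b^2\frac{\varphi_a}{\varphi_b}\Big)\ge\ip\Phi{M_j\Phi}.
\]
Therefore
\[
\kappa=\kappa\ip\nu\varphi\ge\ip\nu{M_j\kappa\psi_j}=\ip\nu{M_j\varphi}-\ip\nu{M_j|\delta|}\ge m_{j-1}-O(\sigma).
\]
The right side is at least $1-O(J\sigma)>0$, so $\|\psi_j\|=1$. The inner product of Eq.~\eqref{eq:eig} with $\psi_j$ then gives $\kappa\le m_j+O(\sigma)$. This completes the induction, and $m_J\ge1-O(c_0)$.

Write $v=\psi_0$ and $\psi=\psi_J$. Fix a position $k$ and the other entries $\tau_{-k}$ of a tuple, and let $c_a$ count the symbol $a$ in $\tau_{-k}$. Since $\sum_av_a\sqrt{c_a+1}\le\sqrt{2^J+2D}$, Cauchy--Schwarz gives
\[
\Big(\sum_av_a\psi(\tau_{-k},a)\Big)^2\le\sqrt{2^J+2D}\,\sum_a\frac{v_a\psi(\tau_{-k},a)^2}{\sqrt{c_a+1}}.
\]
Here $c_a+1$ is the count of $a$ in the full tuple $(\tau_{-k},a)$. Summing over $\tau_{-k}$ and averaging over $k$ yields
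\[
m_J\le\sqrt{1+2D/2^J}\,\sum_\tau\psi(\tau)^2\ip v{\hat v_\tau}.
\]
The claim follows from $D/2^J\le c_0$ and $\|\hat v_\tau-v\|^2=2-2\ip v{\hat v_\tau}$.
\end{proof}

\textbf{The hard function.} The variable $x$ consists of three kinds of blocks:
\begin{itemize}
\item amplifier blocks $\psi_{r,j}\in(\R^{2D})^{\otimes2^j}$, for $r\in[K]$ and $0\le j\le J$;
\item relay blocks $Z_r=(b_{r,t,\tau},X_{r,t,\tau})_{t,\tau}$, for $r\in[K]$, with $b_{r,t,\tau}\in\R$ and $X_{r,t,\tau}\in\R^{2D}$;
\item key blocks $v_t\in\R^{2D}$, for $t\in[T]$.
\end{itemize}
Let $\mathcal K$ be the convex set on which every $\psi_{r,j}$ lies in $\mathcal K_+$ and every $v_t$ lies in the unit ball.

Let $\chi(a)=6a^5-15a^4+10a^3$ on $[0,1]$, extended by $0$ and $1$ to a $C^2$ function. Let $\pi(v)=\rho(\|v\|)v/\|v\|$, where $\rho$ is smooth, $0\le\rho'\le1$, $\rho(a)=a$ for $a\le2$, and $\rho(a)=3$ for $a\ge4$. The first two derivatives of $\pi$ are $O(1)$ in every dimension. \emph{In $P$ and in the next three displays, every block is replaced by its image under $\pi$.}

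The gates are given by $\gamma_0=1$ and
\[
p_t=\ip{e^{t,K+1}}{v_t},\qquad\gamma_t=\chi(4p_t-2),\qquad\Theta_t=\gamma_{t-1}^2\,\chi\Big(1-\sum_{l=t}^T\gamma_l^2\Big).
\]
The couplings of stage $t$, in which $\psi_{K+1,0}$ stands for $v_t$, are
\[
H_{t,i}=\lambda_1\ip{w^{t,1}_{i,1}}{\psi_{1,0}}+\sum_{r=1}^K\sum_\tau\psi_{r,J}(\tau)\Big(\lambda_r\sigma^3b_{r,t,\tau}+\lambda_{r+1}\ip{X_{r,t,\tau}}{\psi_{r+1,0}}\Big).
\]
For $r\le k\le K$, let $Y^{t,r}_{i,k}=\sum_{\tau\in\mathcal A^{t,r}_{i,k}}(b_{r,t,\tau}^2+\|X_{r,t,\tau}\|^2)$, and define the \emph{test term}
\[
G^{t,r}_{i,k}=W_r\,\chi\big(\varsigma^{-2}Y^{t,r}_{i,k}-1\big)\Big(\tfrac12Y^{t,r}_{i,k}-\sum_{\tau\in\mathcal A^{t,r}_{i,k}}b_{r,t,\tau}\ip{X_{r,t,\tau}}{w^{t,r+1}_{i,r+1}}\Big).
\]
The loss of example $i$ is $R+B_i$, where
\begin{align*}
B_i&=\sum_{t,r,k}G^{t,r}_{i,k}-\sum_t\Theta_tH_{t,i},\\
R&=\frac{\operatorname{dist}(x,\mathcal K)^2}{2\epsilon_0}+\sum_r\frac{\lambda_r\sigma^3}2\|Z_r\|^2-\sum_r\lambda_r\sigma P(\psi_{r,0},\dots,\psi_{r,J})-\sum_t\chi(p_t-\tfrac14).
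\end{align*}
The first two terms of $R$ are not truncated by $\pi$. We write
\[
F=R+\frac1N\sum_iB_i,\qquad\bar H_t=\frac1N\sum_iH_{t,i},\qquad\bar G_r=\frac1N\sum_{i,t,k}G^{t,r}_{i,k}.
\]

\begin{lemma}\label{lem:reg}
There is $\bar L=\Theta(K^2s)$, independent of $T$, such that for all values of the hidden vectors:
\begin{itemize}
\item[a)] $R$ is $\bar L$-smooth. Each $B_i$ is $C^2$, and its value, gradient and Hessian are bounded by $\bar L$.
\item[b)] $\frac1N\sum_iw^{t,1}_{i,1}=e^{t,1}+O(\epsilon_0)$, and the gradient of $\sum_t\Theta_t\bar H_t$ is $O(\sigma)$.
\item[c)] Before truncation, $\nabla\bar G_r=\nabla\mathcal Q_r+O(\epsilon_0)$ on $\{\|Z_r\|\le3\}$, where
\[
\mathcal Q_r(Z_r)=\frac12\sum_{t,\tau}A^{t,r}_\tau\|X_{r,t,\tau}-b_{r,t,\tau}e^{t,r+1}\|^2.
\]
\item[d)] $F(0)-\inf F\le T+O(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Gates.} Differentiate along a unit-speed line. Each $\gamma_l$ depends on its own block, so the vectors $\dot\gamma$ and $\ddot\gamma$ have norm $O(1)$. The gate $\Theta_t$ and its first two derivatives vanish unless $\sum_{l\ge t}\gamma_l^2<1$. The indices $t$ with this property form a final segment, over which $\sum\gamma_{t-1}^2\le2$. For each such $t$, the second factor of $\Theta_t$ has derivatives $O(1)$. Cauchy--Schwarz now gives
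\begin{align}\label{eq:gate}
\sum_t\big(|\Theta_t|+|\dot\Theta_t|+|\ddot\Theta_t|\big)=O(1).
\end{align}

a) Without its cutoff, a test term is a quadratic form of norm at most $W_r(1+\|w^{t,r+1}_{i,r+1}\|)\le3s$, in the coordinates that appear in $Y^{t,r}_{i,k}$. The cutoff acts only where these coordinates have norm at most $\sqrt2\varsigma$. So it keeps the Hessian $O(s)$ and changes the gradient by $O(s\varsigma)$.

Test terms of different stages use disjoint coordinates, and all of them vanish near $0$. After truncation, the sum of the test terms of example $i$ therefore has value, gradient and Hessian $O(K^2s)$. For each $H_{t,i}$ these three quantities are $O(s)$, and Eq.~\eqref{eq:gate} bounds the gated sum. Finally, $R$ is $O(1/\epsilon_0)$-smooth, because $\sigma J\le1$ and its last sum is separable. Now use Eq.~\eqref{eq:side}.

b) We have $\|\sum_io'_{i,1}\|\le\sqrt N$, so the first claim follows from Eq.~\eqref{eq:side}. Thus $\bar H_t$ and its gradient are $O(\lambda_1)=O(\sigma)$, and Eq.~\eqref{eq:gate} gives the second claim.

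c) Removing the cutoffs changes the gradient by $O(TKs\varsigma)=O(\epsilon_0)$. What remains is $\mathcal Q_r-\sum_{t,\tau}b_{r,t,\tau}\ip{X_{r,t,\tau}}{\nu_{t,\tau}}$. For $r=K$ we have $\nu_{t,\tau}=0$. For $r<K$ we have $\nu_{t,\tau}=\frac{W_rs_{r+1}}N\sum_ic_io'_{i,r+1}$, with vectors from the family $(t,r+1)$ and integers $0\le c_i\le K$. Hence $\|\nu_{t,\tau}\|\le Ks/\sqrt N\le\epsilon_0$.

d) We have $F(0)=0$. By c), $\bar G_r\ge-O(\epsilon_0)$. The gated sum and the amplifiers are $O(1)$, and the last sum in $R$ is at most $T$.
\end{proof}

\begin{lemma}\label{lem:nonstat}
If $\|\nabla F(x)\|\le\epsilon_0$, then $p_T\ge1/2$.
\end{lemma}
\begin{proof}
Let $\bar x$ be the projection of $x$ onto $\mathcal K$. For an amplifier or key block, define its \emph{force} as the negative gradient, in that block, of $F$ without the distance term. All forces are $O(1)$. The corresponding block of $(x-\bar x)/\epsilon_0$ is a normal vector at $\bar x$, and it is within $\epsilon_0$ of the force. So each such block is within $O(\epsilon_0)$ of its projection, and $\pi$ is the identity near it.

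\emph{Step 1: exactly one gate is open.} By Lemma~\ref{lem:reg}~b), the force on $v_l$ is $\chi'(p_l-\frac14)e^{l,K+1}+O(\sigma)$. Suppose that $p_l\ge1/2$. Since also $p_l\le1+O(\epsilon_0)$, we have $\chi'(p_l-\frac14)\ge1$. A nonzero normal vector of the unit ball is a positive multiple of its base point, so $v_l=e^{l,K+1}+O(\sigma)$ and $p_l>3/4$. Thus no $p_l$ lies in $[1/2,3/4]$, and every $\gamma_l$ is locally equal to $0$ or to $1$.

Assume for contradiction that $p_T<1/2$, and let $t-1$ be the last index with $\gamma_{t-1}=1$. Then $t\le T$ and $p_t<1/2$. Near $x$ we have $\Theta_t=1$, and all other gates vanish. From now on we omit the index $t$.

\emph{Step 2: the first link.} We prove by induction on $r\in[K]$ that
\begin{align}\label{eq:ind}
\|\bar\psi_{r,0}\|=1,\qquad\ip{\bar\psi_{r,0}}{e^r}\ge0.6.
\end{align}
The amplifier contributes $O(\lambda_r\sigma J)=\lambda_r\,o(1)$ to the force on $\psi_{r,0}$. So the normal vector at $\bar\psi_{1,0}$ is $\lambda_1(e^1+o(1))$. By Eq.~\eqref{eq:kkt}, $\bar\psi_{1,0}=\sqrt2e^1_++o(1)$. Its inner product with $e^1$ is $1/\sqrt2+o(1)$, which proves Eq.~\eqref{eq:ind} for $r=1$.

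\emph{Step 3: amplification.} Assume Eq.~\eqref{eq:ind} for $r$, and put $\lambda'=\lambda_r\sigma^3$. For $j\ge1$, the force on $\psi_{r,j}$ comes from the amplifier, apart from $O(\lambda')$ when $j=J$. Also $\epsilon_0\le\sigma^2\lambda'$. After division by $\lambda_r\sigma$, Lemma~\ref{lem:amp} applies to the projected blocks.

Let $\psi=\bar\psi_{r,J}$ and draw $\tau$ with probability $\psi(\tau)^2$. With probability $1-O(c_0)$ we have $\|\hat v_\tau-\bar\psi_{r,0}\|\le0.1$. In that case Lemma~\ref{lem:finger} gives
\[
\alpha_\tau\coloneqq A^r_\tau/\lambda'\ge1/(16K\sigma^4)\ge1/(16\sigma^3).
\]

\emph{Step 4: the relay.} Stationarity in $Z=Z_r$, Lemma~\ref{lem:reg}~c) and $\lambda_{r+1}=\sigma\lambda'$ give
\[
\lambda'Z+D\pi(Z)^\top\big(\nabla\mathcal Q_r(\pi(Z))-\lambda'\tilde\psi\big)=O(\sigma\lambda').
\]
Here $\tilde\psi$ is the unit vector that equals $\psi$ in the $b$-coordinates of stage $t$ and is zero elsewhere. Take the inner product with $Z$. Since $\mathcal Q_r$ is a positive semidefinite form and $0\le\rho'\le1$, we get $\|Z\|\le1+O(\sigma)$. So $\pi$ is the identity near $Z$.

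By strong convexity, $Z$ is within $O(\sigma)$ of the minimizer of $\mathcal Q_r/\lambda'+\frac12\|\cdot\|^2-\ip{\tilde\psi}\cdot$. This problem splits over stages and tuples, and in stage $t$ its solution has $X_\tau=\frac{\alpha_\tau}{1+2\alpha_\tau}\psi(\tau)e^{r+1}$. By Step 3,
\begin{align}\label{eq:relay}
\sum_\tau\psi(\tau)X_{r,\tau}=\tfrac12e^{r+1}+o(1).
\end{align}
This error bound uses only Eq.~\eqref{eq:ind}, so errors do not accumulate with $r$. If $r<K$, the normal vector at $\bar\psi_{r+1,0}$ is $\lambda_{r+1}(\frac12e^{r+1}+o(1))$. As in Step 2, this gives Eq.~\eqref{eq:ind} for $r+1$.

\emph{Step 5: the key.} Use Eq.~\eqref{eq:relay} with $r=K$, and recall that $\epsilon_0=\sigma\lambda_{K+1}$. The normal vector at $\bar v_t$ is
\[
\chi'(p_t-\tfrac14)e^{K+1}+\lambda_{K+1}\big(\tfrac12e^{K+1}+o(1)\big).
\]
As $\chi'\ge0$, we get $v_t=e^{K+1}+o(1)$. This contradicts $p_t<1/2$.
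\end{proof}

\begin{lemma}\label{lem:hide}
Suppose that a read of example $i$ from one of the $K$ orders returns the values and derivatives of $R$ and $B_i$ at $Q$ points, and that a read of the other dataset returns those of $R$. After fewer than $NT$ reads, the output of any algorithm has $p_T<1/4$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Fix the random seed of the algorithm. We run it in an ideal game, and then compare that game with the real one.

\emph{The ideal game.} The game keeps a current stage $t$, initially $1$. All hidden vectors of earlier stages are public. Consider the $k$-th read of example $i$ since stage $t$ became current. After the algorithm has named its points, the game discloses $w^{t,r}_{i,k}$ for all $r\le k$ if $k\le K$. If $k=K+1$, it discloses the whole stage, and stage $t+1$ becomes current after this read.

The answer is computed with two modifications. First, $\gamma_l$ and $\chi(p_l-\frac14)$ are replaced by $0$ for all $l\ge t$; this is also done in reads of the other dataset. Second, the test term $G^{l,r}_{i,k'}$ is dropped if $l>t$, or if $l=t$ and $k'\ge k$.

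The answer depends only on disclosed vectors. Indeed, the gates of later stages are zero, which settles the case $k=K+1$. For $k\le K$, the coupling $H_{t,i}$ involves only $w^{t,1}_{i,1}$. A retained test term of stage $t$ has $r\le k'<k\le K$. By Eq.~\eqref{eq:test}, it involves only $w^{t,r}_{i,k'}$, $w^{t,r}_{i,k'+1}$ and $w^{t,r+1}_{i,r+1}$, all of which have been disclosed.

\emph{Progress.} A stage ends only when some example has been read $K+1$ times during it. Two of these reads come from the same order, so that order finishes an epoch during the stage. Fewer than $T$ epochs are finished in total. Hence the last key is never disclosed.

\emph{Comparison.} Condition on everything disclosed before a read. This fixes the example and the query points. Which vectors get disclosed is determined by the values of the vectors disclosed earlier. So the conditional law of each hidden family is invariant under the orthogonal maps of $E$ that fix its disclosed members.

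The test vector of a dropped term is orthogonal to all disclosed members of its family. For $l>t$ there are none. For $l=t$ this follows from Eq.~\eqref{eq:dual}, because only copies $w_{i,k''}$ with $k''<k\le k'$ have been disclosed for example $i$. The test vector is therefore uniform on a sphere of radius at most $2$ in a subspace of dimension at least $D-NK\ge D/2$.

By Chebyshev's inequality, each fixed $\tau$ lies in $\mathcal A^{l,r}_{i,k'}$ with probability at most $8/(\vartheta^2D)$. Truncated blocks have norm at most $3$, so Markov's inequality gives, at each query point,
\[
\Pr\big(Y^{l,r}_{i,k'}\ge\varsigma^2\big)\le\frac{72}{\vartheta^2\varsigma^2D}\le\frac{1152N^8T^2}D.
\]
Likewise, $\Pr(p_l\ge1/4)\le144/D$ for every undisclosed key, at each query point and at the output.

There are at most $QNT$ points, including the output, and at most $2TN^2$ events per point. Since $N,T\le\epsilon^{-2}$, the probability that any of them occurs is at most $2304\,Q\epsilon^{-30}/D\le1/4$. If none occurs, every modified term vanishes in a neighborhood of every query point. The real and ideal runs then coincide, and the output has $p_T<1/4$.
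\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Set $\varrho=2\epsilon\bar L/\epsilon_0$. By Eq.~\eqref{eq:side} and $\epsilon\le N^{-1/2}$, we have $\varrho=O(\sigma)$. Let
\[
T=\lfloor\bar L/\varrho^2\rfloor=\lfloor\epsilon_0^2/(4\bar L\epsilon^2)\rfloor,
\]
so that $1\le T\le\epsilon^{-2}$. For a function $U$, put $\tilde U(x)=\varrho^2\bar L^{-1}U(x/\varrho)$. By Lemma~\ref{lem:reg}, $\tilde R$ is $1$-smooth, $\tilde F(0)-\inf\tilde F=O(1)$, and
\[
|\tilde B_i|\le\varrho^2,\qquad\|\nabla\tilde B_i\|\le\varrho,\qquad\|\nabla^2\tilde B_i\|\le1.
\]
Let $y\in\R$ and $(x_0,y_0)=0$. If the dataset in question is $\mathcal D_u$, take
\[
f(x,y;\xi_i)=\tilde R(x)+\tilde B_i(x),\qquad g(x,y;\zeta)=\tfrac12y^2.
\]
If it is $\mathcal D_l$, take
\[
f(x,y;\xi)=\tilde R(x)+y,\qquad g(x,y;\zeta_i)=\tfrac12y^2-\pi(y)\tilde B_i(x).
\]
In the second case $\nabla_{y^2}g\ge1/2$, and $y_x=\frac1N\sum_i\tilde B_i(x)$ because $\pi'=1$ on $[-2,2]$. The scalar function $\pi$ has bounded derivatives of all orders. So in both cases $h=\tilde F$, and Assumptions~\ref{as:f}--\ref{as:A} hold with absolute constants.

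Each read can be simulated by a read of the kind in Lemma~\ref{lem:hide}. By that lemma and Lemma~\ref{lem:nonstat}, fewer than $NT$ reads leave $\|\nabla h(\hat x)\|>\varrho\epsilon_0/\bar L=2\epsilon$ with probability at least $3/4$. By averaging, this holds for some fixed choice of the hidden vectors. Finally,
\[
NT\ge\frac{N\epsilon_0^2}{8\bar L\epsilon^2}\ge\sigma^{8K+7}N^{\theta_K}\epsilon^{-2}\ge N^{\theta_K}\epsilon^{-2}/\mathcal L^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
a) The upper bound is Theorem~\ref{thm:up}. For the lower bound, apply Theorem~\ref{thm:low} to the dataset that gives the larger term. If the condition involving $\mathcal L$ fails, the size of that dataset is at most a fixed power of $\log(2/\epsilon)$. We then use~\cite[Theorem~2]{carmon}: every randomized algorithm with a local oracle needs $\Omega(L\Delta\epsilon^{-2})$ queries to find an $\epsilon$-stationary point of a single $L$-smooth function with initial gap $\Delta$.

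b) We have $\theta_K-\frac12=1/(2^{K+2}-2)$. If $2^K\ge\log_2N$, then $N^{\theta_K}\le\sqrt{2N}$, and Theorem~\ref{thm:up} applies.

c) Here $N^{\theta_K-1/2}\ge2^{(\log_2N)^c/4}$, while $\mathcal L=2^{O((\log\log N)^2)}$. Theorem~\ref{thm:low} gives the claim.
\end{proof}

\end{document}
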